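\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ve}{\varepsilon}
\newcommand{\Td}{\mathbb T^d}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\mo}{\overline{m_0}}
\newcommand{\sK}{\mathsf K}
\newcommand{\sG}{\mathsf G}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\title{Sharp conditions on the final cost for $H^1$ regularity\\ in Mean Field Games with power congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider first-order variational Mean Field Games on the torus, with quadratic Hamiltonian and congestion penalization $m^q/q$ (the entropy if $q=1$). Prosinski and Santambrogio proved that $m^{q/2}$ is $H^1$ up to the final time if the final cost $\Psi$ is $C^{1,1}$. We find the exact H\"older threshold: this regularity holds for all horizons, all initial data and all $\Psi\in C^{1,\alpha}$ if and only if $\alpha>1/2$ when $q\le 3$, and if and only if $\alpha\ge (q-1)/(q+1)$ when $q>3$. For costs with H\"older continuous gradient we also give sharp fractional Sobolev conditions, namely $\Psi\in H^{3/2}$ when $q\le3$. The positive results extend to a class of penalizations which allows exponential growth. The main tool is a trace inequality for the density which remains valid near vacuum.
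\end{abstract}

\section{Introduction}

Mean Field Games (MFG), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, describe the Nash equilibria of a continuum of small agents. In the deterministic model with local coupling, each agent pays for its kinetic energy, for the density $m$ of the crowd along its path, and for its final position through a cost $\Psi$. Equilibria are then minimizers of a convex functional (see \cite{Car,BCS}). The model case is
\[
\min\left\{\int_0^T\!\!\int_{\Td}\Big(\frac12m|v|^2+\frac{m^q}{q}\Big)+\int_{\Td}\Psi\,dm_T\;:\;\partial_tm+\nabla\cdot(mv)=0,\ m_0=\mo\right\},
\]
where $m^q/q$ is replaced by $m\log m-m$ when $q=1$.

A duality method going back to Brenier \cite{Br}, and adapted to MFG in \cite{CMS}, gives Sobolev estimates for the optimal density at times $0<t<T$. Prosinski and Santambrogio \cite{PS} extended them to the final time. They proved that $J(m)\in H^1_{loc}((0,T]\times\Td)$ if $\Psi\in C^{1,1}$ and the penalization is superlinear and satisfies a polynomial growth condition. Here $J$ is a function associated with the penalization, equal to $m^{q/2}$ in the model case. They also remarked that $\Psi\in W^{2,q'}$ is enough for the space derivatives.

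The later estimates closest to ours keep two derivatives on $\Psi$, or stay away from $t=T$. Graber and M\'esz\'aros \cite{GM} treat general Hamiltonians and reach $t=0$ for the space derivatives, with $\mo,\Psi\in W^{2,\infty}$. Time derivatives for general Hamiltonians are estimated in \cite{GMST}, locally in $(0,T)$. Lavenant and Santambrogio \cite{LS} prove $L^\infty$ bounds, which reach $t=T$ for a $C^{1,1}$ final potential. Classical solutions for smooth data and couplings which are singular at $m=0$ are constructed in \cite{Mu,Po}, and finer results are known in dimension one \cite{CMP,Mu26}.

In this paper we determine how much regularity of $\Psi$ the theorem of \cite{PS} requires. In the model case, and in every dimension, the property $m^{q/2}\in H^1_{loc}((0,T]\times\Td)$ holds for all $T$, all $\mo$ and all $\Psi\in C^{1,\alpha}$ \emph{if and only if}
\[
\alpha>\frac12\quad\text{when }1\le q\le3,\qquad\qquad \alpha\ge\frac{q-1}{q+1}\quad\text{when }q>3
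\]
(Corollary \ref{cor}). This follows from a more precise result, Theorem \ref{main}. If $\nabla\Psi$ is H\"older continuous, with an arbitrarily small exponent, it is enough to have
\[
\nabla\Psi\in H^{1/2}\quad\text{when }q\le3,\qquad\qquad \nabla\Psi\in W^{\frac{q-1}{q+1},\,p},\quad \frac{q+1}{q-1}\le p\le\infty,\quad\text{when }q>3 .
\]
The first condition is also necessary when $\mo\equiv1$ and $\Psi$ is small, and neither index can be lowered in the second one (Theorems \ref{nec} and \ref{counter}). Theorem \ref{main} holds for a class of $C^2$ penalizations in which $q$ only measures the degeneracy at $m=0$. This class contains $e^m-1$, which the growth condition of \cite{PS} excludes. For all the penalizations of \cite{PS}, we show that semiconcavity of $\Psi$ is sufficient (Theorem \ref{semic}).

The change at $q=3$ is an effect of vacuum, and comes from the main new estimate of the paper: the interior second-order energy controls the $H^{1/2}$ seminorm of $m_T^{(q+1)/4}$ (Lemma \ref{trace}). The usual trace theorem does not give this, because the energy degenerates where $m$ is small and only contains derivatives in time along the flow. We localize in the values of both $m$ and $v$, and apply the trace theorem to each piece in its own moving frame.

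Sections \ref{SecMod} and \ref{SecPrel} contain the setting and some preliminary results. We estimate $m_T$ in Section \ref{SecFinal}. In Section \ref{SecReg} we deduce the $H^1$ regularity from a quantitative form of the argument of \cite{PS}. The counterexamples are in Section \ref{SecOpt}.

\section{The variational problem and the assumptions}\label{SecMod}

Let $\Td=\R^d/\mathbb Z^d$ and $Q=(0,T)\times\Td$. The penalization $G:[0,\infty)\to\R$ is always continuous, convex and differentiable on $(0,\infty)$, with $G(0)=0$. We set
\[
g=G',\qquad P(r)=rg(r)-G(r),\qquad G^*(b)=\sup_{r\ge0}\,(br-G(r)).
\]
With $P(0)=0$, the function $P$ is nonnegative and nondecreasing. We write $\G(m)=\int G(m)\,dx$ if the measure $m$ is absolutely continuous, and $\G(m)=+\infty$ otherwise. Given a probability measure $\mo$, we minimize
\[
\B(m,v)=\sK+\sG+\int\Psi\,dm_T,\qquad \sK=\iint_Q\frac12m|v|^2,\qquad \sG=\int_0^T\G(m_t)\,dt,
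\]
among the solutions of $\partial_tm+\nabla\cdot(mv)=0$ with $m_0=\mo$. Here $t\mapsto m_t$ is the weakly continuous representative. We only consider data for which the infimum is finite.

The optimality conditions are $v=-\nabla u$ and
\begin{equation}\label{MFG}
-\partial_tu+\tfrac12|\nabla u|^2=g(m),\qquad \partial_tm-\nabla\cdot(m\nabla u)=0,
\end{equation}
with $m_0=\mo$ and $u(T,\cdot)=\Psi$. We recall that a solution with $u\in C^1(\overline Q)$ and $m$ continuous and positive is a minimizer. To see this, test the continuity equation of a competitor $(\tilde m,\tilde v)$ with $u$, and use $|\tilde v+\nabla u|^2\ge0$ and $G(\tilde m)\ge G(m)+g(m)(\tilde m-m)$. The same argument applies to a convex final functional whose derivative at $m_T$ is $u(T,\cdot)$.

As in \cite{PS}, regularity is expressed through any function $J$ for which there exist a function $J_*$ and $c_0>0$ such that
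\begin{equation}\label{QP}
G(r)+G^*(b)\ge rb+c_0|J(r)-J_*(b)|^2\qquad\text{for all }r\ge0,\ b\in\R .
\end{equation}
In the model case we take $J(r)=r^{q/2}$. The assumptions on $G$ in \cite{PS} are the following.
\begin{description}
\item[(Hsuper) --] $G(r)/r\to+\infty$ as $r\to\infty$.
\item[(Hpol) --] For some $C,a_0>0$ we have $G((1+a)r)\le(1+Ca)G(r)+C$ whenever $r>0$ and $0<a<a_0$.
\end{description}
Under (Hsuper), $G$ is bounded from below, $\G$ is weakly lower semicontinuous, and minimizers exist. For the main theorem we fix $q\ge1$ and assume instead:
\begin{description}
\item[(HG$_q$) --] $G\in C^2((0,\infty))$, and the function $\chi(r):=rG''(r)$ satisfies, for some $A\ge1$,
\begin{itemize}
\item[(a)] $\chi(r)\ge A^{-1}\min\{r,1\}^{q-1}$ for all $r>0$;
\item[(b)] $\chi(r)\le A$ and $\chi(r)\le A\chi(r')$ for all $r,r'\in(0,1]$ with $\frac12\le r/r'\le2$;
\item[(c)] $\chi(r)=o(g(r)^2)$ as $r\to\infty$.
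\end{itemize}
\end{description}
This implies (Hsuper) and strict convexity, so the optimal density is unique. It holds in the model case, and for $G(r)=e^r-1$ with $q=2$.

To state the assumption on $\Psi$, let $\delta_hf(x)=f(x+h)-f(x)$ and, for $0<s<1$ and $1\le p<\infty$,
\[
[f]_{s,p}=\left(\int_{\R^d}\int_{\Td}\frac{|\delta_hf(x)|^p}{|h|^{sp}}\,dx\,\frac{dh}{|h|^d}\right)^{1/p}.
\]
This is the seminorm of $W^{s,p}(\Td)$. We denote by $[f]_{s,\infty}$ the seminorm of $W^{s,\infty}=C^{0,s}$, and by $p'$ the conjugate exponent of $p$.
\begin{description}
\item[(H$\Psi_q$) --] $\Psi\in C^{1,\alpha}(\Td)$ for some $\alpha\in(0,1]$, and $[\nabla\Psi]_{s,p}<\infty$, where
\[
s=\frac12,\ \ p=2\quad\text{if }q\le3,\qquad\qquad s=\frac{q-1}{q+1},\ \ p\text{ is some exponent in }\Big[\frac1s,\infty\Big]\quad\text{if }q>3 .
\]
\end{description}

\section{Preliminary results}\label{SecPrel}

We begin with the stability estimate on which \cite{PS} is based. It is obtained there by duality, and we include a direct proof.

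\begin{lemma}\label{stab}
Assume (Hsuper). If $(m,v)$ is a minimizer and $(\tilde m,\tilde v)$ is a competitor, then $J(m)\in L^2(Q)$ and
\[
\frac{c_0}2\|J(\tilde m)-J(m)\|_{L^2(Q)}^2\le\B(\tilde m,\tilde v)-\B(m,v).
\]
\end{lemma}
\begin{proof}
The first claim follows from \eqref{QP} with $b=0$. Given $r_1\ne r_2$, add the inequalities \eqref{QP} for $r_1$ and $r_2$, with $b=g(\frac{r_1+r_2}2)$. This gives
\[
G(r_1)+G(r_2)-2G\Big(\frac{r_1+r_2}2\Big)\ge\frac{c_0}2|J(r_1)-J(r_2)|^2 .
\]
The other terms of $\B$ are convex in $(m,mv)$. We conclude because the midpoint of the two pairs, in these variables, costs at least $\B(m,v)$.
\end{proof}

Next we need two facts about fractional seminorms. If $\Lambda=(-\Delta)^{1/2}$ and $f,\psi$ are smooth, Fourier series give
\begin{equation}\label{Fourier}
\int_{\R^d}\int_{\Td}\delta_hf\,\delta_h\psi\,dx\,\frac{dh}{|h|^{d+1}}=C_d\int_{\Td}f\,\Lambda\psi\,dx .
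\end{equation}

\begin{lemma}\label{pairing}
Let $0<s<1$ and $1<p\le\infty$. If $f$ is bounded and $\phi$ is smooth, then
$\left|\int f\,\partial_i\phi\right|\le C[f]_{1-s,p'}[\phi]_{s,p}$.
\end{lemma}
\begin{proof}
By mollification we may suppose that $f$ is smooth. Apply \eqref{Fourier} to the Riesz transform $\psi=\Lambda^{-1}\partial_i\phi$, and use H\"older's inequality. The Riesz transform commutes with $\delta_h$, and is bounded on $L^p$ for $1<p<\infty$ and on $C^{0,s}$. Hence $[\psi]_{s,p}\le C[\phi]_{s,p}$.
\end{proof}

The second fact belongs to the family of results on subunitary powers (compare \cite{Mi}). The proof uses Hedberg's splitting argument \cite{He}.

\begin{lemma}\label{power}
Let $0<\sigma<\frac12$ and $1\le k\le1/\sigma$. For $f\ge0$ we have $[f^{2\sigma}]_{\sigma,k}\le C[f]_{1/2,2}^{2\sigma}$.
\end{lemma}
\begin{proof}
For $k=1/\sigma$ this follows from $|\delta_h(f^{2\sigma})|\le|\delta_hf|^{2\sigma}$. By H\"older's inequality it only remains to treat $k=1$. By symmetry,
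\[
[f^{2\sigma}]_{\sigma,1}=2\int_{\Td}\int_{\R^d}\big(f(x)^{2\sigma}-f(x+h)^{2\sigma}\big)_+\frac{dh}{|h|^{d+\sigma}}\,dx .
\]
Let $b(x)^2=\int|\delta_hf(x)|^2|h|^{-d-1}dh$. Only points with $f(x),b(x)>0$ contribute, and there the positive part is bounded both by $f(x)^{2\sigma-1}|\delta_hf(x)|$ and by $f(x)^{2\sigma}$. We use the first bound and the Cauchy--Schwarz inequality for $|h|<\lambda$, and the second bound for $|h|\ge\lambda$. The inner integral is then at most
\[
Cf(x)^{2\sigma-1}b(x)\lambda^{1/2-\sigma}+Cf(x)^{2\sigma}\lambda^{-\sigma}.
\]
For $\lambda=(f(x)/b(x))^2$ this is $Cb(x)^{2\sigma}$. Finally, $\int b^{2\sigma}\le(\int b^2)^\sigma=[f]_{1/2,2}^{2\sigma}$.
\end{proof}

Our computations will be performed on classical solutions. They are provided by the following special case of a theorem of Mu\~noz.

\begin{theorem}[{\cite[Theorem 1.1]{Mu}}]\label{munoz}
Let $g\in C^\infty((0,\infty))$ be such that $rg'(r)$ is positive, constant near $0$ and constant near $\infty$. Let $\Psi$ and $\mo>0$ be smooth, and let $\ve>0$. Then \eqref{MFG}, with the conditions $m_0=\mo$ and $u(T,\cdot)=\Psi+\ve\log m_T$, has a solution $(u,m)\in C^3(\overline Q)\times C^2(\overline Q)$ with $m>0$.
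\end{theorem}

In \cite{Mu} the mass of $\mo$ is one. Any other mass reduces to this case by multiplying $m$ by a constant, which preserves the form of the assumptions.

\section{Regularity of the final density}\label{SecFinal}

In this section $G$ satisfies (HG$_q$) and $\Psi$ is smooth. In view of Section \ref{SecOpt}, we allow $\mo$ to have any mass in $(0,1]$. Unless otherwise stated, constants depend only on $d,T,G,q,\alpha$ and an upper bound for $\|\Psi\|_{C^{1,\alpha}}$.

We first regularize the problem. For $n\ge2$ let $\hat\chi_n(r)=\chi(\min\{\max\{r,1/n\},n\})$. Choose a smooth function $\chi_n$, constant near $0$ and near $\infty$, with $|\chi_n-\hat\chi_n|\le n^{-2}\min\{1,\inf\hat\chi_n\}$. Set
\[
g_n(r)=g(1)+\int_1^r\chi_n(r')\frac{dr'}{r'},\qquad G_n(r)=\int_0^rg_n .
\]
We have $|g_n-g|\le n^{-2}\log n$ on $[1/n,n]$, and $|g_n|+|g|\le C(1+|\log r|)$ on $(0,1]$. Hence $\sup_{[0,n]}|G_n-G|\to0$. After increasing $A$, all the $\chi_n$ satisfy (a) and (b), and they are uniformly bounded on bounded sets. In particular $g_n(r)\ge g(1)+A^{-1}\log r$ for $r\ge1$, and $G_n\ge-C$. By (c), for every $\eta>0$ there is $C_\eta$, independent of $n$, such that
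\begin{equation}\label{chig}
\chi_n\le\eta\,(g_n)_+^2+C_\eta\quad\text{on }(0,\infty).
\end{equation}

Let $\rho_n$ be smooth probability densities on $\Td$, with $0<\rho_n\le n$, which converge to the Dirac mass at $0$. Let $(u^n,m^n)$ be given by Theorem \ref{munoz} for the data $g_n$, $\Psi$, $\mo*\rho_n$ and $\ve=1/n$. \emph{Until the end of the proof of Lemma \ref{trace} we work with these solutions and drop the index $n$.}

Set $v=-\nabla u$ and $D_t=\partial_t+v\cdot\nabla$. Differentiating \eqref{MFG}, we obtain
\begin{equation}\label{Dt}
D_t\log m=\Delta u,\qquad D_tv=\chi(m)\nabla\log m,\qquad D_t\Delta u=|\nabla v|^2-\Delta g(m).
\end{equation}
Since $\frac d{dt}\int m\phi=\int mD_t\phi$, we have for $k\ge1$
\begin{equation}\label{displ}
\begin{aligned}
\frac d{dt}\int m^k&=(k-1)\int m^k\Delta u,\\
\frac d{dt}\int m^k\Delta u&=\int m^k\Big((k-1)(\Delta u)^2+|\nabla v|^2+k\chi(m)|\nabla\log m|^2\Big).
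\end{aligned}
\end{equation}
These are the displacement convexity identities of \cite{GS}. Applying $D_t$ to the first equation of \eqref{MFG} gives the elliptic equation of P.-L. Lions (see \cite{Mu}):
\begin{equation}\label{ell}
\tr(a\,D^2_{t,x}u)=0,\qquad a=(1,v)\otimes(1,v)+\chi(m)\,\mathrm{diag}(0,I_d).
\end{equation}

The interior part of the next lemma is of the same kind as the bounds in \cite{LS,Po}. The point for us is that $C^{1,\alpha}$ regularity is enough to reach $t=T$.

\begin{lemma}\label{Linfty}
We have $m\le M$ on $[T/2,T]\times\Td$, for a constant $M\ge1$. Moreover $m\le C(t_1)$ on $[t_1,T]\times\Td$ for each $t_1>0$, and $m\le\max\{M,\|m_0\|_\infty\}$ on $\overline Q$.
\end{lemma}
\begin{proof}
By \eqref{displ}, the function $Y_k(t)=\int m_t^k$ is convex. Letting $k\to\infty$, we see that the maximum of $\|m_t\|_\infty$ on an interval is attained at an endpoint. It is therefore enough to bound $m$ at interior times and at $t=T$.

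\emph{Interior times.} Let $k\ge2$ and $f=\max\{m,1\}^{k/2}$. From \eqref{displ} and (a) we get $\|\nabla f\|_2^2\le AY_k''$. Nash's inequality $\|f\|_2^2\le\ve\|\nabla f\|_2^2+C\ve^{-d/2}\|f\|_1^2$, valid for $0<\ve\le1$, yields
\[
Y_k\le A\ve Y_k''+C\ve^{-d/2}(1+Y_{k/2})^2 .
\]
Let $[t_0-\delta,t_0+\delta]\subset[0,T]$ with $\delta\le1$, and let $\phi(t)=1-(t-t_0)^2/\delta^2$. At a maximum point of $\phi^dY_k$ in this interval, a multiple of $\phi^{-d}$ touches $Y_k$ from above, so $Y_k''\le C\delta^{-2}\phi^{-2}Y_k$ there. Taking for $\ve$ a small multiple of $\delta^2\phi^2$, we find
\[
1+Y_k(t_0)\le C\delta^{-d}\sup_{|t-t_0|\le\delta}(1+Y_{k/2}(t))^2,
\]
with $C$ independent of $k$. We iterate with $k=2^j$ and radii $2^{-j}\delta$, starting from $Y_1\le1$. This gives $m\le C\delta^{-d}$ on $[\delta,T-\delta]\times\Td$.

\emph{The final time.} Let $x_0$ be a maximum point of $m_T$, and let $b=\nabla\Psi(x_0)=\nabla u(T,x_0)$. The final condition implies
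\begin{equation}\label{touch}
u(T,x)\le u(T,x_0)+\Psi(x)-\Psi(x_0).
\end{equation}
By the interior bound we can fix a constant $K_0>\max\{0,\max g(m_{T/2})\}$. By \eqref{ell}, the maximum of $u-K_0(T-t)$ on $[T/2,T]\times\Td$ is attained on the boundary. It is not attained at $t=T/2$, since there we would have $\nabla u=0$ and $g(m)=-\partial_tu\ge K_0$. Hence
\begin{equation}\label{upper}
u\le u(T,x_0)+\osc\Psi+K_0(T-t)\qquad\text{on }[T/2,T]\times\Td .
\end{equation}

Set $B=1+\|\nabla\Psi\|_\infty+\osc\Psi+[\nabla\Psi]_{C^{0,\alpha}}$ and $N=2(d+2)/\alpha$. For $K\ge2K_0$ large, let
\[
\kappa=\frac K{2BN}\ge\frac2T,\qquad\tau=\kappa(T-t),\qquad y=x-x_0,\qquad\varrho=(\tau^2+|y|^2)^{1/2}.
\]
We regard $u$ as a periodic function of $x\in\R^d$ and compare it, on the half-ball $\{\tau\ge0,\ \varrho\le1\}$, with
\[
w=u(T,x_0)+b\cdot y+K(T-t)+B\big(\varrho^{1+\alpha}-N\tau^{1+\alpha}\big).
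\]
On $\{\tau=0\}$ we have $u\le w$ by \eqref{touch}. On $\{\varrho=1\}$ the same follows from \eqref{upper}, because $BN\tau^{1+\alpha}\le\frac K2(T-t)$.

Suppose that $u-w$ has an interior maximum point. If $K$ is large, at that point
\[
|v|=|\nabla w|\le3B\le\kappa,\qquad g(m)=-\partial_tw+\tfrac12|\nabla w|^2\le K+2B\kappa+\tfrac92B^2\le2K .
\]
By \eqref{chig} with $\eta=1/(32B^2N^2)$, we also have $\chi(m)\le\kappa^2$ for large $K$. In the variables $(\tau,y)$, the matrix of \eqref{ell} is therefore $\kappa^2\tilde a$, where $\tilde a\ge0$, $\tilde a_{\tau\tau}=1$ and $\tr\tilde a\le d+2$. Since $D^2\varrho^{1+\alpha}\le2\tau^{\alpha-1}I$, we get
\[
0=\tr(\tilde aD^2u)\le\tr(\tilde aD^2w)\le B\tau^{\alpha-1}\big(2(d+2)-N\alpha(1+\alpha)\big)<0,
\]
a contradiction. Thus $u\le w$, with equality at $(T,x_0)$. It follows that $-\partial_tu(T,x_0)\le K$, so $g(m_T(x_0))\le K+B^2/2$. This bounds $m_T$.
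\end{proof}

We now come to the trace inequality. Define
\[
E=|\nabla v|^2+\chi(m)|\nabla\log m|^2,\qquad\zeta(t)=\frac{2t}T-1,\qquad\mathcal D=\int_{T/2}^T\int_{\Td}\zeta^2mE .
\]

\begin{lemma}\label{trace}
We have
\[
\big[m_T^{(q+1)/4}\big]_{1/2,2}^2\le C(1+\mathcal D)\qquad\text{and}\qquad\mathcal D\le C+2\int m_T\Delta\Psi .
\]
\end{lemma}
\begin{proof}
In this proof space-time integrals are over $[T/2,T]\times\Td$. For a constant vector $\xi$ we have $\int\Lambda f\,(\xi\cdot\nabla f)\,dx=0$. Hence, by \eqref{Fourier}, every $C^2$ function $f$ vanishing at $t=T/2$ satisfies
\begin{equation}\label{lintrace}
[f(T)]_{1/2,2}^2=2C_d\iint\Lambda f\,(\partial_t+\xi\cdot\nabla)f\le2C_d\|\nabla f\|_{L^2}\|(\partial_t+\xi\cdot\nabla)f\|_{L^2}.
\end{equation}
The constant does not depend on $\xi$.

Fix nonnegative functions $\vartheta\in C_c^\infty((-1,1))$ and $\varphi\in C_c^\infty(B_1)$, both of $L^2$ norm one, where $B_1$ is the unit ball of $\R^d$. For a real number $j\le1+\log M$ and $z\in\R^d$, set $c_j=\chi(e^j)^{1/2}$ and
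\[
f_{j,z}=\zeta(t)\,\vartheta(\log m-j)\,\varphi\Big(\frac v{c_j}-z\Big).
\]
This function is supported in $S_{j,z}=\{|\log m-j|\le1,\ |v-c_jz|\le c_j\}$. By (a), (b) and the upper bound on $j$, the ratio $\chi(m)/c_j^2$ is bounded from above and below on $S_{j,z}$. Using \eqref{Dt}, we obtain
\[
c_j|\nabla f_{j,z}|\le C\zeta\sqrt E,\qquad|D_tf_{j,z}|\le C(1+\zeta\sqrt E).
\]
We choose $\xi=c_jz$. Since $|\xi-v|\le c_j$ on $S_{j,z}$, we have
\[
|(\partial_t+\xi\cdot\nabla)f_{j,z}|\le|D_tf_{j,z}|+c_j|\nabla f_{j,z}|,
\]
and \eqref{lintrace} gives
\[
c_j[f_{j,z}(T)]_{1/2,2}^2\le C\iint_{S_{j,z}}(1+\zeta^2E).
\]

Multiply by $e^j$ and integrate in $j$ and $z$. At each point $(t,x)$ we have $\iint e^j\mathbf 1_{S_{j,z}}\,dz\,dj\le Cm$, and (a) gives $c_j\ge C^{-1}e^{j(q-1)/2}$. Therefore
\[
\int[f_{j,z}(T)]_{1/2,2}^2\,d\nu(j,z)\le C(1+\mathcal D),\qquad\text{where }d\nu=e^{j(q+1)/2}\,dj\,dz .
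\]
For fixed $x$, the norm of $(j,z)\mapsto f_{j,z}(T,x)$ in $L^2(\nu)$ is exactly $C_\vartheta\,m_T(x)^{(q+1)/4}$, with a constant $C_\vartheta>0$. The triangle inequality in $L^2(\nu)$ thus gives
\[
C_\vartheta^2\,\big|\delta_h\big(m_T^{(q+1)/4}\big)(x)\big|^2\le\int|\delta_hf_{j,z}(T,x)|^2\,d\nu(j,z).
\]
Integrating against $|h|^{-d-1}dx\,dh$ proves the first estimate.

For the second one, multiply the second identity in \eqref{displ}, with $k=1$, by $\zeta^2$ and integrate. Since $(\Delta u)^2\le dE$,
\[
\mathcal D=\int m_T\Delta u(T)-2\iint\zeta\zeta'm\Delta u\le\int m_T\Delta u(T)+\frac12\mathcal D+C .
\]
Finally, $\int m_T\Delta u(T)=\int m_T\Delta\Psi-\frac1n\int m_T|\nabla\log m_T|^2\le\int m_T\Delta\Psi$.
\end{proof}

We can now return to the original problem.

\begin{proposition}\label{final}
Assume (HG$_q$), let $\Psi$ be smooth, and let $(m,v)$ minimize $\B$. Then $m_T\le M$, and $m\le\max\{M,\|\mo\|_\infty\}$ if $\mo$ is bounded. If $s,p$ are as in (H$\Psi_q$), then
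\[
[m_T]_{1-s,p'}\le C,
\]
where $C$ also depends on $p$ and on an upper bound for $[\nabla\Psi]_{s,p}$.
\end{proposition}
\begin{proof}
For $q<3$, (HG$_q$) implies (HG$_3$), and $s,p$ are the same. So we may suppose $q\ge3$. Put $\sigma=1-s=2/(q+1)$, and note that $1\le p'\le1/\sigma$. We have
\[
[m_T^n]_{\sigma,p'}^{1/\sigma}\le C\big[(m_T^n)^{(q+1)/4}\big]_{1/2,2}^2\le C+C\Big|\int m^n_T\Delta\Psi\Big|\le C+C[m_T^n]_{\sigma,p'}[\nabla\Psi]_{s,p}.
\]
The first inequality is trivial for $q=3$ and is Lemma \ref{power} for $q>3$. The other two are Lemmas \ref{trace} and \ref{pairing}. All these quantities are finite and $1/\sigma>1$, so $[m_T^n]_{\sigma,p'}\le C$. By Lemma \ref{Linfty} and lower semicontinuity, it remains to show that $m_t^n\rightharpoonup m_t$ for every $t$.

The pair $(m^n,v^n)$ minimizes, with initial datum $\mo*\rho_n$, the functional $\B_n$ obtained from $\B$ by replacing $G$ with $G_n$ and adding $\frac1n\int(m_T\log m_T-m_T)$. We compare it with the competitor with density $m*\rho_n\le n$ and momentum $(mv)*\rho_n$. Jensen's inequality and $\sup_{[0,n]}|G_n-G|\to0$ give
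\[
\limsup_n\B_n(m^n,v^n)\le\B(m,v).
\]
In particular the kinetic energies are bounded. Along a subsequence, $m^n_t\rightharpoonup\tilde m_t$ for all $t$, and $m^nv^n\rightharpoonup\tilde m\tilde v$, where $(\tilde m,\tilde v)$ is a competitor for $\B$. The kinetic energy is lower semicontinuous. Since the $m^n$ are uniformly bounded for $t\ge t_1$, and $G_n\ge-C$, we also have
\[
\liminf_n\iint_QG_n(m^n)\ge\int_{t_1}^T\G(\tilde m_t)\,dt-Ct_1\qquad\text{for all }t_1>0 .
\]
Hence $\B(\tilde m,\tilde v)\le\B(m,v)$, and $\tilde m=m$ by uniqueness.
\end{proof}

\section{Space and time regularity}\label{SecReg}

We now bound the derivatives of $J(m)$ by two integrals at the final time:
\[
\mathcal R_x=\int m_T\Delta\Psi,\qquad\mathcal R_t=\int P(m_T)\Delta\Psi+\int m_TD^2\Psi(\nabla\Psi,\nabla\Psi).
\]
The competitors, including the continuation of the curve beyond $T$ along $-\nabla\Psi$, are those of \cite{PS}. What we add is the exact computation of the second-order terms.

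\begin{proposition}\label{second}
Assume (Hsuper), let $\Psi$ be smooth, and let $(m,v)$ be a minimizer. With $I=\int|\nabla\Psi|^2dm_T$, we have
\begin{gather}
X:=\sK-\sG+T\G(m_T)-\tfrac12TI\le0,\label{X}\\
c_0\iint_Qt^2|\nabla J(m)|^2\le dT+T^2\mathcal R_x.\label{space}
\end{gather}
If moreover $P((1+a)m_T)\in L^1(\Td)$ for some $a>0$, then
\begin{equation}\label{time}
c_0\iint_Qt^2|\partial_tJ(m)|^2\le2\sK+T^2\mathcal R_t .
\end{equation}
\end{proposition}
\begin{proof}
Let $\ve>0$ be small and $h=\ve T$. Denote by $\sK_h$ and $\sG_h$ the contributions of $[T-h,T]$ to $\sK$ and $\sG$. The competitor $t\mapsto m_{(1-\ve)t}$ costs
\[
(1-\ve)(\sK-\sK_h)+\frac{\sG-\sG_h}{1-\ve}+\int\Psi\,dm_{T-h}.
\]
The continuity equation and Young's inequality give
\[
\int\Psi\,d(m_{T-h}-m_T)\le(1-\ve)\sK_h+\frac1{2(1-\ve)}\int_{T-h}^T\int m|\nabla\Psi|^2 .
\]
By optimality,
\[
0\le-\ve(1-\ve)\sK+\ve\sG-\sG_h+\frac12\int_{T-h}^T\int m|\nabla\Psi|^2 .
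\]
Divide by $\ve$ and let $\ve\to0$. Since $\liminf\sG_h/h\ge\G(m_T)$ by lower semicontinuity, we obtain \eqref{X}. In particular $m_T$ is absolutely continuous.

For $\xi\in\R^d$, consider the two competitors $\big(m(t,x\mp t\xi),\,v(t,x\mp t\xi)\pm\xi\big)$. Adding the corresponding inequalities of Lemma \ref{stab}, we find
\[
c_0\iint_Q|J(m(t,x-t\xi))-J(m(t,x))|^2\le T|\xi|^2+T^2\int m_TD^2\Psi(\xi,\xi)+o(|\xi|^2).
\]
Letting $\xi\to0$ along each coordinate axis and summing gives \eqref{space}.

For \eqref{time}, extend the curve by $m_{T+\theta}=(\mathrm{id}-\theta\nabla\Psi)_\#m_T$ for $0\le\theta\le h$. The added kinetic energy is $hI/2$, and
\[
\int\Psi\,dm_{T+h}=\int\Psi\,dm_T-hI+\frac{h^2}2\int m_TD^2\Psi(\nabla\Psi,\nabla\Psi)+o(h^2).
\]
Let $j_\theta=\det(I_d-\theta D^2\Psi)=1-\theta\Delta\Psi+O(\theta^2)$. The derivative of $j\mapsto jG(r/j)$ is $-P(r/j)$. By dominated convergence, which is where the assumption on $P$ is used,
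\[
\G(m_{T+\theta})=\int j_\theta\,G(m_T/j_\theta)=\G(m_T)+\theta\int P(m_T)\Delta\Psi+o(\theta).
\]
The cost of the competitor $t\mapsto m_{(1+\ve)t}$ is therefore
\begin{multline*}
(1+\ve)\Big(\sK+\frac{hI}2\Big)+\frac{\sG+h\G(m_T)}{1+\ve}+\int\Psi\,dm_T-hI+\frac{h^2}2\mathcal R_t+o(\ve^2)\\
=\B(m,v)+(\ve-\ve^2)X+\ve^2\Big(\sK+\frac{T^2}2\mathcal R_t\Big)+o(\ve^2).
\end{multline*}
The quotients $\ve^{-1}(J(m_{(1+\ve)t})-J(m_t))$ converge to $t\,\partial_tJ(m)$ in the sense of distributions on $Q$. So \eqref{time} follows from $X\le0$ and Lemma \ref{stab}.
\end{proof}

For a cost $\Psi$ which is only Lipschitz we proceed by approximation. Let $\Psi_k\to\Psi$ be mollifications, and let $(m^k,v^k)$ be minimizers with final cost $\Psi_k$. Denote the corresponding final integrals by $\mathcal R_x^k$ and $\mathcal R_t^k$. Any minimizer $(m,v)$ for $\Psi$ satisfies
\[
\B(m^k,v^k)\le\B(m,v)+2\|\Psi_k-\Psi\|_\infty .
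\]
Hence $J(m^k)\to J(m)$ in $L^2(Q)$, by Lemma \ref{stab}. The energies $\sK$ and $\sG$ of $m^k$ are bounded, and so is $\G(m_T^k)$, by \eqref{X}. Consequently, in order to prove
\begin{equation}\label{goal}
\iint_Qt^2\Big(|\partial_tJ(m)|^2+|\nabla J(m)|^2\Big)\,dx\,dt<\infty,
\end{equation}
it is enough to check that each $P((1+a)m_T^k)$ is integrable for some $a>0$, and that $\mathcal R_x^k$ and $\mathcal R_t^k$ are bounded from above. This leads to our main result.

\begin{theorem}\label{main}
Let $q\ge1$, and suppose that $G$ satisfies (HG$_q$) and $\Psi$ satisfies (H$\Psi_q$). If $(m,v)$ minimizes $\B$ and $J$ satisfies \eqref{QP}, then \eqref{goal} holds. In particular, $J(m)\in H^1_{loc}((0,T]\times\Td)$.
\end{theorem}
\begin{proof}
Let $\sigma=1-s$ and $V=\nabla\Psi_k$. Mollification does not increase $\|\Psi\|_{C^{1,\alpha}}$ or $[\nabla\Psi]_{s,p}$. By Proposition \ref{final}, $m_T^k\le M$ and $[m_T^k]_{\sigma,p'}\le C$, uniformly in $k$. Since $P'=\chi$ is bounded on $(0,M]$, also $[P(m_T^k)]_{\sigma,p'}\le C$. Lemma \ref{pairing} then bounds $\mathcal R_x^k$ and the first term of $\mathcal R_t^k$. For the second term it gives
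\[
\Big|\int m_T^kV\cdot\nabla\frac{|V|^2}2\Big|\le C\Big(\|V\|_\infty[m_T^k]_{\sigma,p'}+M[V]_{\sigma,p'}\Big)\|V\|_\infty[V]_{s,p}.
\]

It remains to bound $[V]_{\sigma,p'}$. If $q\le3$, it equals $[V]_{s,p}$. Let $q>3$. The region $|h|>1$ is controlled by $\|V\|_\infty$, so consider $|h|\le1$. If $p\le2$, then $p'\ge p$ and $\sigma p'\le1\le sp$, whence
\[
|\delta_hV|^{p'}|h|^{-\sigma p'}\le C|\delta_hV|^p|h|^{-sp}.
\]
If $p>2$, then $p'<p$ and we use H\"older's inequality. This is possible because $s>\sigma$, so that all positive powers of $|h|^{s-\sigma}$ are integrable on $\{|h|\le1\}$ for $dh/|h|^d$.
\end{proof}

Only upper bounds on $\mathcal R^k_x$ and $\mathcal R^k_t$ are needed. This also improves the theorem of \cite{PS} under its original assumptions on $G$.

\begin{theorem}\label{semic}
Suppose that $G$ satisfies (Hsuper) and (Hpol), and that $\Psi$ is semiconcave, i.e.\ continuous with $D^2\Psi\le CI_d$ in the sense of distributions. Then \eqref{goal} holds for every minimizer and every $J$ satisfying \eqref{QP}.
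\end{theorem}
\begin{proof}
Fix $0<a<a_0$. Convexity gives $arg(r)\le G((1+a)r)-G(r)$. Using (Hpol) twice, and the lower bound on $G$, we get $P((1+a)r)\le C(1+|G(r)|)$. Hence $\int P((1+a)m_T^k)$ is bounded. A semiconcave function on $\Td$ is Lipschitz, so $|\nabla\Psi_k|\le C$ and $D^2\Psi_k\le CI_d$. As $P$ is nonnegative and nondecreasing, $\mathcal R_x^k$ and $\mathcal R_t^k$ are bounded from above.
\end{proof}

\section{Optimality of the assumptions on the final cost}\label{SecOpt}

In this section we are in the model case, with $J(r)=r^{q/2}$. The first obstruction is already present for densities close to a constant.

\begin{theorem}\label{nec}
Let $q\ge1$, $T>0$, $0<\alpha<1$ and $\mo\equiv1$. There is $\ve_0>0$ such that, if $\|\Psi\|_{C^{1,\alpha}}\le\ve_0$ and $J(m)\in H^1((T/2,T)\times\Td)$, then $\Psi\in H^{3/2}(\Td)$.
\end{theorem}
\begin{proof}
We look for a solution of \eqref{MFG} of the form
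\[
u=g(1)(T-t)+w,\qquad m=g^{-1}\big(g(1)-\partial_tw+\tfrac12|\nabla w|^2\big),
\]
with $w(T,\cdot)=\Psi$. The continuity equation and the initial condition mean that $\iint_Q\big((1-m)\partial_t\phi+m\nabla w\cdot\nabla\phi\big)=0$ for every $\phi\in C^1(\overline Q)$ vanishing at $t=T$. With $D=(\partial_t,\nabla)$, this reads
\[
\iint_Q\Big(\frac{\partial_tw\,\partial_t\phi}{g'(1)}+\nabla w\cdot\nabla\phi\Big)=\iint_Q\mathcal N(Dw)\cdot D\phi,
\]
where $\mathcal N$ is smooth near $0$ and vanishes there to second order. If $\mathcal N(Dw)$ is replaced by a given $F\in C^{0,\alpha}(\overline Q)$, this is a constant coefficient elliptic problem, with a Dirichlet condition on one boundary component and a conormal condition on the other. By Schauder theory its solution satisfies $\|w\|_{C^{1,\alpha}}\le C(\|F\|_{C^{0,\alpha}}+\|\Psi\|_{C^{1,\alpha}})$. For small $\ve_0$ the contraction principle gives a solution of the nonlinear problem with $\|w\|_{C^{1,\alpha}}\le C\ve_0$ and $\frac12\le m\le2$. As recalled in Section \ref{SecMod}, this $m$ is the optimal density.

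Let $Q'=(T/2,T)\times\Td$. If $J(m)\in H^1(Q')$, then $m\in H^1(Q')$, and the continuity equation gives
\[
\Delta u=\frac{\partial_tm-\nabla m\cdot\nabla u}m\in L^2(Q').
\]
Hence $D_x^2u\in L^2(Q')$, and then $\partial_t\nabla u=\nabla(\frac12|\nabla u|^2-g(m))\in L^2(Q')$. So $\nabla u\in H^1(Q')$, and its trace $\nabla\Psi$ belongs to $H^{1/2}$.
\end{proof}

For $q>3$ there is a stronger obstruction, caused by regions of small density. From now on $s=(q-1)/(q+1)>\frac12$. We start with $d=T=1$ and an initial datum of small mass.

Fix $\omega_1\in C_c^\infty((-1,1))$ and $\beta_1\in C_c^\infty((-2,2))$, with values in $[0,1]$, such that $\omega_1\not\equiv0$ and $\beta_1=1$ on $[-1,1]$. For $0<L<1/8$ and $\mu>0$, set
\[
c=\mu^{(q-1)/2},\qquad\tau=L\mu,\qquad\lambda=c\tau=Lc^{1/s},\qquad\omega(x)=\omega_1(x/L),
\]
and consider the data
\begin{equation}\label{blob}
\mo(x)=\mu\,\beta_1(x/L),\qquad\Psi(x)=c\lambda\,\omega(x)\big(1+\cos(x/\lambda)\big)\ge0 .
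\end{equation}
The symbol $o(\cdot)$ will refer to $\mu\to0$ with $L$ fixed, and the constants will not depend on $L$ or $\mu$. For small $\mu$ we have $|\Psi'|\le2c$ and $|\Psi''|\le2c/\lambda$, and $\Psi$ is supported in $[-L,L]$. Hence, for $0<\alpha<s$ and $1\le p<\infty$,
\begin{equation}\label{norms}
\|\Psi\|_{C^{1,\alpha}}\le Cc\lambda^{-\alpha}=o(1),\qquad[\Psi']_{s,p}\le C_pL^{1/p}c\lambda^{-s}=C_pL^{1/p-s}.
\end{equation}

We shall use the superposition principle (\cite[Theorem 8.2.1]{AGS}, \cite{Li}). Every competitor is the family of time marginals of a measure $\eta$ on $H^1$ paths whose action $\int\int_0^1\frac12|\dot\gamma|^2\,dt\,d\eta(\gamma)$ is at most its kinetic energy. Conversely, the marginals of a measure on paths solve the continuity equation with a kinetic energy at most equal to the action.

\begin{lemma}\label{oneblob}
Let $q>3$. There is $e_0>0$, independent of $L$, such that for every $L\in(0,1/8)$ and all sufficiently small $\mu$ the minimizer for the data \eqref{blob} satisfies
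\[
\int_{1/2}^1\int|\partial_xJ(m)|^2\ge e_0,\qquad\operatorname{supp}m_t\subset[-3L,3L]\quad\text{for all }t\in[0,1].
\]
\end{lemma}
\begin{proof}
Let $\B_0=\G(\mo)+\int\Psi\mo$ be the cost of staying at rest. We will use several times the identity $\tau L\mu^q=\tau L\mu c^2=\lambda^2$.

\emph{Step 1: an upper bound for the cost.} For $0<\ve\le\frac14$ let $w=\ve\mu c\,\omega\sin(x/\lambda)$. Consider the density $\tilde m_t=\mo-(t-1+\tau)_+w'$, with momentum $w$ for $t>1-\tau$ and zero before. On the support of $\omega$ we have $\mo=\mu$ and $\tau|w'|\le2\ve\mu$. The kinetic energy is thus at most $2\ve^2\lambda^2$. Since $\int w'=0$, the congestion term increases by at most $C\tau L\mu^q\ve^2=C\ve^2\lambda^2$. The final cost changes by
\[
\tau\int\Psi'w=-\ve\lambda^2\Big(\frac12\int\omega_1^2+o(1)\Big).
\]
Fixing $\ve$ small, we find $\kappa\in(0,1)$, independent of $L$, such that for small $\mu$
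\begin{equation}\label{gain}
\B(m,v)\le\B_0-\kappa\lambda^2 .
\end{equation}

\emph{Step 2: the minimizer oscillates.} The total mass is at most $4\tau$. By the continuity equation, for $\phi\in C^1$,
\begin{equation}\label{move}
\Big|\int\phi\,(m_t-m_{t'})\Big|\le\|\phi'\|_\infty\big(8\tau|t-t'|\sK\big)^{1/2}.
\end{equation}
We apply this to $\phi=\mo^{\,q-1}$, for which $|\phi'|\le Cc^2/L$. By convexity and Young's inequality,
\[
\G(m_t)-\G(\mo)\ge\int\phi\,(m_t-\mo)\ge-\frac\sK2-C\frac{c^4\tau}{L^2}=-\frac\sK2+o(\lambda^2),
\]
since $c^4\tau/\lambda^2=\mu^{q-2}/L$. Together with \eqref{gain}, this gives
\[
\frac\sK2+\int\Psi\,(m_1-\mo)\le-\kappa\lambda^2+o(\lambda^2).
\]
As $\Psi\ge0$ and $\int\Psi\mo\le4\lambda^2$, we get $\sK\le8\lambda^2$.

Write $\Psi=c\lambda\omega+\psi$, with $\psi=c\lambda\,\omega\cos(x/\lambda)$. We have $\int c\lambda\omega\,(m_1-\mo)=o(\lambda^2)$ by \eqref{move}, and $\int\psi\mo=o(\lambda^2)$ by the Riemann--Lebesgue lemma. Hence $\int\psi m_1\le-\kappa\lambda^2+o(\lambda^2)$. Let $\theta=(\kappa/64)^2$. Since $|\psi'|\le2c$, another application of \eqref{move} gives, for small $\mu$,
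\[
\int\psi m_t\le-\frac\kappa2\lambda^2\qquad\text{for }1-\theta\tau\le t\le1 .
\]

Take $h=\pi\lambda$. Then $|\psi(x-h)+\psi(x)|\le Cc\lambda^2/L$, so for these times
\[
\int\psi\,\delta_hm_t=-2\int\psi m_t+o(\lambda^2)\ge\frac\kappa2\lambda^2 .
\]
We use H\"older's inequality with $\|\psi\|_{q'}\le c\lambda(2L)^{1/q'}$, and then the inequality $|a-b|^q\le|a^{q/2}-b^{q/2}|^2$, valid for $a,b\ge0$ and $q\ge2$. We obtain
\[
\Big(\frac\kappa4\Big)^qL\mu^q\le\|\delta_hm_t\|_q^q\le\|\delta_hJ(m_t)\|_2^2\le\pi^2\lambda^2\|\partial_xJ(m_t)\|_2^2 .
\]
Integrating over $[1-\theta\tau,1]$ proves the first claim, with $e_0=\theta(\kappa/4)^q/\pi^2$.

\emph{Step 3: the support.} Let $\eta$ represent the minimizer. Let $\eta'$ be its restriction to the paths which leave $(-3L,3L)$, and suppose that its mass $a$ is positive. These paths start in $[-2L,2L]$, so the action of $\eta'$ is at least $aL^2/2$. Let $\eta''$ be the distribution of the paths $x+tz$, where $x$ is distributed as the initial marginal of $\eta'$, and $z$ is independent of $x$ and uniform in $[-L,L]$. Its action is $aL^2/6$, and its marginals $n_t$ satisfy $\int n_t=a$ and $n_t\le\min\{\mu,a/(2tL)\}$.

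By \eqref{norms} and Proposition \ref{final}, $m\le C$ for small $\mu$. Also, $\iint m^q\le q\B_0=o(1)$. Thus, for each $t_*\in(0,1)$,
\[
\frac1a\iint m^{q-1}n\le Ct_*+\frac1{2t_*L}\iint m^{q-1}=Ct_*+o(1).
\]
For $0<\ve<1$, the measure $\eta+\ve(\eta''-\eta')$ defines a competitor whose density is at most $m+\ve n$. We compare its cost with the minimum, divide by $a\ve$ and let $\ve\to0$. This gives
\[
0\le\frac{L^2}6-\frac{L^2}2+\|\Psi\|_\infty+Ct_*+o(1).
\]
Choosing first $t_*$ and then $\mu$ small, we reach a contradiction. Hence $a=0$.
\end{proof}

Placing infinitely many of these configurations side by side gives the counterexample.

\begin{theorem}\label{counter}
Let $q>3$, $d\ge1$ and $s=(q-1)/(q+1)$. There exist $T>0$, a smooth probability density $\mo$ and a cost $\Psi$ with
\[
\Psi\in C^{1,\alpha}\ \text{ for all }\alpha<s,\qquad\nabla\Psi\in W^{s,p}\ \text{ for all }1\le p<1/s,
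\]
such that the minimizer satisfies $\nabla J(m)\notin L^2((T/2,T)\times\Td)$.
\end{theorem}
\begin{proof}
First let $d=T=1$. For $k\ge1$ take $L_k=2^{-k-4}$, and choose points $x_k$ such that the intervals $(x_k-4L_k,x_k+4L_k)$ are disjoint. Let $(\mo^{\,k},\Psi_k)$ be the data \eqref{blob} with parameters $L_k,\mu_k$, translated to $x_k$. Let $\B_k$ be the corresponding functional and $(m^k,v^k)$ its minimizer. Fix positive numbers $\alpha_k\uparrow s$. We take $\mu_k$ so small that \eqref{norms} and Lemma \ref{oneblob} apply, and that
\[
\|\mo^{\,k}\|_{C^k}+\|\Psi_k\|_{C^{1,\alpha_k}}\le2^{-k}.
\]
Then $\mo=\sum\mo^{\,k}$ is smooth. The cost $\Psi=\sum\Psi_k$ has the required regularity, because $\sum L_k^{1/p-s}<\infty$ for $p<1/s$.

We claim that $m=\sum m^k$, with momentum $mv=\sum m^kv^k$, is the minimizer for these data. Represent a competitor $(\tilde m,\tilde v)$ by a measure on paths, and split this measure according to the interval containing the initial point. We obtain competitors $(\tilde m^k,\tilde v^k)$ for the separate problems, with $\sum\tilde m^k=\tilde m$. Since $\sum(\tilde m^k)^q\le\tilde m^q$ and $\Psi_k\le\Psi$,
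\[
\B(\tilde m,\tilde v)\ge\sum_k\B_k(\tilde m^k,\tilde v^k)\ge\sum_k\B_k(m^k,v^k)=\B(m,v).
\]
The last equality follows from the information on the supports in Lemma \ref{oneblob}. This proves the claim. Each of the disjoint intervals contributes at least $e_0$ to $\int_{1/2}^1\int|\partial_xJ(m)|^2$, which is therefore infinite.

To normalize the mass, let $a=\int\mo$ and $T=a^{(q-1)/2}$. Replace $m$ by $a^{-1}m(t/T,x)$, $v$ by $T^{-1}v(t/T,x)$ and $\Psi$ by $\Psi/T$. This multiplies every term of the cost by $1/(aT)$, so it preserves minimality. Finally, for $d>1$ we regard the data as functions of $x_1$. Averaging a competitor over the other variables does not increase its cost, so the minimizer is the one-dimensional one.
\end{proof}

\begin{corollary}\label{cor}
In the model case, let $d\ge1$, $q\ge1$ and $0<\alpha\le1$. The following are equivalent.
\begin{itemize}
\item[(i)] For all $T>0$, all $\mo$ with finite minimal cost and all $\Psi\in C^{1,\alpha}(\Td)$, the minimizer satisfies $m^{q/2}\in H^1_{loc}((0,T]\times\Td)$.
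\item[(ii)] Either $q\le3$ and $\alpha>\frac12$, or $q>3$ and $\alpha\ge\frac{q-1}{q+1}$.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem \ref{main} shows that (ii) implies (i). For $q\le3$ we use $C^{0,\alpha}\subset H^{1/2}$, and for $q>3$ we take $p=\infty$. Conversely, for $q>3$ we apply Theorem \ref{counter}. For $q\le3$ we apply Theorem \ref{nec} to a small multiple of $\sum_{k\ge1}2^{-3k/2}\cos(2\pi2^kx_1)$, which belongs to $C^{1,1/2}$ but not to $H^{3/2}$.
\end{proof}

\begin{remark}
The threshold tends to $1$ as $q\to\infty$. So no class $C^{1,\alpha}$ with $\alpha<1$ works for all the penalizations of \cite{PS} at once, although $C^{1,1}$ is not optimal for any given power.
\end{remark}

\begin{remark}
For $q\le3$, $\mo\equiv1$ and $\Psi$ small in some $C^{1,\alpha}$, Theorems \ref{main} and \ref{nec} show that $m^{q/2}\in H^1_{loc}((0,T]\times\Td)$ if and only if $\Psi\in H^{3/2}$. The H\"older continuity of $\nabla\Psi$ in (H$\Psi_q$), as opposed to its boundedness, is only used to bound $m_T$ in Lemma \ref{Linfty}. We do not claim that this auxiliary assumption is optimal.
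\end{remark}

\end{document}
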